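# A Short Proof of Asymptotic Normality in Price-Exposure Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits Theorem 1 of Moreno-Louzada, Figueira and Picchetti (2025), which asserts that 2SLS is consistent and asymptotically normal in price-exposure designs. Both assertions are false under the printed assumptions. We make three repairs, none of which can be dropped, and prove both assertions with the original estimator, estimand and variance. The proof uses one exact identity and one moment bound, followed by Chebyshev's inequality and Lyapunov's theorem. It also allows prices to co-move and the number of regions to stay fixed. For a fixed population and i.i.d. prices with a non-Gaussian focal price, our condition for normality is necessary as well as sufficient.

## 1 Introduction

Many empirical studies measure the local effects of an economic activity by comparing regions that depend on a commodity to different degrees (e.g., Dube and Vargas, 2013). For a focal sector $q$, the instrument is

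$$Z_{iqt}=A_{iq}\,p_{qt},$$

the product of the exposure of region $i$ and the centered log price in period $t$. Moreno-Louzada, Figueira and Picchetti (2025), hereafter MFP, give a finite-population theory of this design. Their Theorem 1 states that two-stage least squares (2SLS) is consistent and asymptotically normal as the numbers of regions $N$ and periods $T$ grow.

Our first contribution is to show that this statement needs repair, so that no proof can establish it verbatim. For example, if the outcome is nonzero in only one period, the standardized estimator is a single price draw, however large the panel. MFP's assumptions permit this. Two further examples satisfy their assumptions and make 2SLS inconsistent.

Second, we give a short proof of the repaired theorem. MFP treat the components of the first stage and reduced form one at a time, linearize the estimator, split its score into five terms, and check a moment condition for each. We observe that, after averaging over regions, all these components are linear functions of one random vector. A single bound on the coefficients gives consistency at exponent two and normality at an exponent above two. There are no remainder terms, and heterogeneous effects need no separate argument.

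Finally, we measure how much the repair for normality costs. For a fixed population and i.i.d. prices, the normal limit holds exactly when no period dominates the variance or the focal price is itself Gaussian.

Our analysis relates to work on inference with aggregate shocks. Majerovitz and Sastry (2023) and Hahn et al. (2024) show how such shocks correlate residuals across regions and make the time dimension decisive. Almuzara and Sancibrián (2024) obtain inference for panel local projections that is valid whatever the relative size of aggregate and idiosyncratic noise. Ablay, Xu and Wang (2026) study when panel estimators attain rate $\sqrt T$ or $\sqrt{NT}$. These papers treat other models, and we know of no other proof or correction of MFP's theorem.

Section 1.1 credits the ideas we borrow. Section 2 sets out the framework, Section 3 states the results, and Section 4 concludes. Appendix A contains the whole proof of the theorem, and Appendix B proves the other results.

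### 1.1 Related Arguments in the Literature

**Adão, Kolesár and Morales (2019).** The authors condition on the population, treat only the shocks as random, and require each shock to have negligible weight. MFP adopt this view of uncertainty, and so do we.

**Arkhangelsky and Korovkin (2021); Borusyak, Hull and Jaravel (2022).** Lemma 1 of the first paper writes exposure-design 2SLS as a time-series IV estimator. The second paper gives a shock-level representation for shift-share designs. Our first step, averaging over regions, is their idea.

**Huber (1973).** This paper characterizes asymptotic normality of least squares with non-Gaussian errors by vanishing leverage. Proposition 2 adapts that classical argument to scores that are quadratic in prices.

## 2 Potential Outcomes Framework

There is a fixed number $S$ of sectors. Outputs and outcomes satisfy

$$X_{ist}=\alpha_{is}+\kappa_{is}A_{is}p_{st}+\varepsilon_{ist},\qquad Y_{it}=\sum_{s=1}^S\beta_{is}X_{ist}+\eta_{it}.\tag{1}$$

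This is MFP's Assumption 1, with the first stage taken as an equality, as in their proofs. Let $\mathcal F_0$ be generated by all the $\eta_{it},\varepsilon_{ist},\alpha_{is},\beta_{is},\kappa_{is}$ and $A_{is}$. We write $\mathbb E_0$ and $\mathbb V_0$ for the mean and variance given $\mathcal F_0$. All variables may depend on $(N,T)$. The letter $C$ denotes finite constants that do not depend on $i,s,t,N$ or $T$.

The estimator and estimand are

$$\widehat\beta=\frac{\sum_{i,t}Z_{iqt}Y_{it}}{\sum_{i,t}Z_{iqt}X_{iqt}},\qquad \beta=\frac{\sum_{i,t}\mathbb E_0[Z_{iqt}Y_{it}]}{\sum_{i,t}\mathbb E_0[Z_{iqt}X_{iqt}]}.$$

With $u_{it}=Y_{it}-\beta X_{iqt}$, define

$$\widehat D=\frac1{NT}\sum_{i,t}Z_{iqt}X_{iqt},\qquad \mathcal V_{NT}=\frac1{NT}\mathbb V_0\Big(\sum_{i,t}Z_{iqt}u_{it}\Big),\qquad W_{NT}=\frac{\sqrt{NT}\,\widehat D\,(\widehat\beta-\beta)}{\sqrt{\mathcal V_{NT}}}.$$

Ratios may be defined arbitrarily when a denominator is zero, an event whose probability will tend to zero. We retain the following conditions from MFP's Assumptions 2, 5 and 6.

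**Assumption 1 (Exogeneity, moments and relevance).**

(i) $\mathbb E_0[p_{qt}]=0$ for all $t$.

(ii) $|\beta_{is}|\le C$, and the fourth moments of $\eta_{it},\alpha_{is},A_{is},\kappa_{is}$ are at most $C$.

(iii) $\mathbb E_0|p_{st}|^{4+\nu}\le C$ for some $\nu>0$.

(iv) $D\equiv(NT)^{-1}\sum_{i,t}\kappa_{iq}A_{iq}^2\mathbb V_0(p_{qt})$ converges in probability to a constant $D_\infty>0$.

MFP impose (iv) for every sector. Their remaining conditions are:

- **(I)** Given $\mathcal F_0$, the prices $p_{1t},\dots,p_{St}$ are independent for each $t$, and the prices $p_{s1},\dots,p_{sT}$ are independent for each $s$.
- **(E)** For each $s$, $(NT)^{-1}\sum_{i,t}\varepsilon_{ist}\to0$ and $(NT)^{-2}\sum_{i,t}\varepsilon_{ist}^2\to0$.

## 3 Estimation and Inference

MFP's theorem asserts that $\widehat\beta-\beta=o_p(1)$ and that $\sqrt{NT}(\widehat\beta-\beta)$ is asymptotically $\mathcal N(0,\mathcal V_{NT}/\widehat D^2)$. Since this variance changes with the sample, we read the second assertion as $W_{NT}\to_d\mathcal N(0,1)$. The third example below also refutes the reading in which the variance is assumed to converge.

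**Proposition 1 (Failure under the printed assumptions).** *Each of the following occurs in some model that satisfies (1), Assumption 1 for every sector, (I) and (E), with $N=T\to\infty$.*

1. *$\widehat\beta-\beta$ converges in distribution to a random sign.*
2. *$\widehat\beta-\beta\to_d\mathcal N(0,1)$.*
3. *$\mathcal V_{NT}=1$ and $\widehat D\to_p1$, but $W_{NT}$ is a random sign.*

**Proof:** See Appendix B.1.

The main gap in MFP's argument is that regions observed in the same period share a price. Their variance calculations omit the products between different regions, and they apply Lindeberg's theorem to $NT$ summands that are not independent.

The first two examples call for the following repairs.

**Assumption 2 (Independent periods and first-stage errors).**

(i) Given $\mathcal F_0$, the vectors $\mathbf p_t=(p_{1t},\dots,p_{St})'$ are independent across $t$.

(ii) For each $s$, $(NT^2)^{-1}\sum_{i,t}\varepsilon_{ist}^2\to_p0$.

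Part (i) holds if all prices are jointly independent, which is presumably what (I) was meant to say. Part (ii) replaces (E), and holds whenever the $\varepsilon_{ist}$ have bounded second moments.

The third example calls for a condition that spreads the variance over many periods. Define

$$g_t=p_{qt}\,(1,p_{1t},\dots,p_{St})',\qquad w_t=\frac{\mathbb V_0\big(\sum_iZ_{iqt}u_{it}\big)}{NT\,\mathcal V_{NT}}.$$

Under Assumption 2(i), the variance shares $w_t$ sum to one.

**Assumption 3 (No dominant period).** $\mathcal V_{NT}>0$, and at least one of the following holds.

(a) $N/\mathcal V_{NT}=O_p(1)$, and $(NT)^{-1}\sum_{i,t}\varepsilon_{ist}^4=O_p(1)$ for each $s$.

(b) $\max_tw_t\to_p0$, and the nonzero eigenvalues of the matrices $\mathbb V_0(g_t)$ are at least some constant $\lambda>0$.

Case (a) covers residuals with a common component. Case (b) allows $\mathcal V_{NT}$ to have any order of magnitude. Its eigenvalue condition is automatic when the $\mathbf p_t$ have one fixed conditional distribution.

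**Theorem 1.** *Suppose that (1) and Assumptions 1 and 2 hold, and let $T\to\infty$ with $N$ fixed or growing. Then*

$$\widehat\beta=\beta+o_p(1).$$

*If Assumption 3 also holds, then*

$$\sup_z\big|\mathbb P(W_{NT}\le z\mid\mathcal F_0)-\Phi(z)\big|\to_p0,\qquad\text{and hence}\qquad W_{NT}\to_d\mathcal N(0,1).$$

**Proof:** See Appendix A.

*Remark 1 (Co-movement).* If $p_{qt}$ is conditionally uncorrelated with the other prices, substituting (1) into the definition of $\beta$ gives MFP's weighted average,

$$\beta=\frac{\sum_i\kappa_{iq}A_{iq}^2\beta_{iq}}{\sum_i\kappa_{iq}A_{iq}^2}.$$

Theorem 1 does not need this restriction. It also covers the contaminated estimand that arises when prices co-move.

*Remark 2 (Rates).* The estimation error has scale $\sqrt{\mathcal V_{NT}/(NT)}$. Under Assumption 3(a), bound (3) in the appendix gives $\mathcal V_{NT}=O_p(N)$, so the rate is $\sqrt T$. Under Assumption 3(b), if $\mathcal V_{NT}$ converges in probability to a constant $\mathcal V>0$, we obtain the rate MFP announce:

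$$\sqrt{NT}(\widehat\beta-\beta)\to_d\mathcal N(0,\mathcal V/D_\infty^2).$$

### 3.1 Necessity of the Condition for Normality

For i.i.d. prices, we can say exactly when MFP's normal limit is correct.

**Proposition 2 (Exact condition).** *Suppose that (1) and Assumptions 1 and 2 hold, and that $\mathcal V_{NT}>0$. Suppose also that the variables generating $\mathcal F_0$ are nonrandom and that the $\mathbf p_t$ share a distribution that does not depend on $(N,T)$. Then $W_{NT}\to_d\mathcal N(0,1)$ if and only if $\max_tw_t\to0$ or $p_{qt}$ is Gaussian.*

**Proof:** See Appendix B.2.

In this setting, Theorem 1 therefore covers every case in which a non-Gaussian focal price yields the normal limit. When price distributions vary over time, we claim only that Assumption 3 is sufficient.

## 4 Conclusion

In a price-exposure design with independent periods, the standardized 2SLS error is exactly a standardized sum of $T$ independent variables. Once the assumptions are repaired to reflect this, consistency and normality follow from the same moment bound. For applied work, the normal approximation rests on the variance being spread over many periods, and adding regions does not ensure this.

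## References

Ablay, M., M. Xu and E. Wang (2026). When does $N$ buy precision? Heterogeneous responses to aggregate shocks in micro panels. arXiv:2611.00677.

Adão, R., M. Kolesár and E. Morales (2019). Shift-share designs: Theory and inference. *Quarterly Journal of Economics* 134, 1949–2010.

Almuzara, M. and V. Sancibrián (2024, revised 2026). Micro responses to macro shocks. Federal Reserve Bank of New York Staff Report 1090.

Arkhangelsky, D. and V. Korovkin (2021). On policy evaluation with aggregate time-series shocks. arXiv:1905.13660, version of April 2021.

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Borusyak, K., P. Hull and X. Jaravel (2022). Quasi-experimental shift-share research designs. *Review of Economic Studies* 89, 181–213.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift* 41, 405–414.

Dube, O. and J. F. Vargas (2013). Commodity price shocks and civil conflict: Evidence from Colombia. *Review of Economic Studies* 80, 1384–1421.

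Hahn, J., G. Kuersteiner, A. Santos and W. Willigrod (2024). Overidentification in shift-share designs. arXiv:2404.17049.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Annals of Statistics* 1, 799–821.

Majerovitz, J. and K. Sastry (2023). How much should we trust regional-exposure designs? Federal Reserve Bank of St. Louis working paper.

Moreno-Louzada, L., G. Figueira and P. Picchetti (2025). Microfoundations and the causal interpretation of price-exposure designs. arXiv:2512.10076.

## Appendix A Asymptotics

The only limit theorem needed is the following.

**Lyapunov's theorem** (Billingsley, 1995, Theorem 27.3). *Fix $r>2$. Let $\xi_1,\dots,\xi_T$ be independent, with mean zero and total variance $\tau^2>0$, and put $L=\sum_t\mathbb E|\xi_t/\tau|^r$. Along any sequence of such families with $L\to0$, the distribution function of $\sum_t\xi_t/\tau$ converges to $\Phi$.*

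The convergence is uniform because $\Phi$ is continuous. Since the sequence is arbitrary, the uniform distance to $\Phi$ is small whenever $L$ is small. The theorem therefore applies to conditional distributions with $L\to_p0$.

### A.1 Proof of Theorem 1

#### Averaging over regions

By (1),

$$\frac1N\sum_iZ_{iqt}Y_{it}=y_t'g_t,\qquad \frac1N\sum_iZ_{iqt}X_{iqt}=x_t'g_t.$$

Here $y_t$ is the $\mathcal F_0$-measurable vector with coordinates

$$y_{t0}=\frac1N\sum_iA_{iq}\Big[\eta_{it}+\sum_s\beta_{is}(\alpha_{is}+\varepsilon_{ist})\Big],\qquad y_{ts}=\frac1N\sum_iA_{iq}A_{is}\kappa_{is}\beta_{is}\quad(1\le s\le S),$$

and $x_t$ is given by the same formulas with $\eta_{it}=0$ and $\beta_{is}=\mathbf 1\{s=q\}$. The coordinates with $s\ge1$ do not depend on $t$. They have bounded absolute means by Assumption 1(ii) and Hölder's inequality, so they are $O_p(1)$.

Put $r=\min(2+\nu/2,\,4)$. Assumption 1(iii) gives $\mathbb E_0\|g_t\|^r\le C$. Coordinate $0$ of $\mathbb E_0g_t$ vanishes, so

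$$\mathbb E_0\widehat D=D,\qquad \beta=\frac1{DT}\sum_ty_t'\,\mathbb E_0g_t=O_p(1).$$

Set $\theta_t=y_t-\beta x_t$ and $\xi_t=\theta_t'(g_t-\mathbb E_0g_t)$. Given $\mathcal F_0$, the $\xi_t$ are independent with mean zero. The definition of $\beta$ says that $\sum_t\theta_t'\,\mathbb E_0g_t=0$, which yields the exact identity

$$\widehat D\,(\widehat\beta-\beta)=\frac1T\sum_t\xi_t.\tag{2}$$

To bound the coefficients, let $2\le k\le4$. For any numbers $f_i$, the Cauchy–Schwarz and Jensen inequalities give

$$\Big|\frac1N\sum_iA_{iq}f_i\Big|^k\le\Big(\frac1N\sum_iA_{iq}^2\Big)^{k/2}\,\frac1N\sum_i|f_i|^k.$$

Apply this to $x_{t0}$ and $y_{t0}$, and average over $t$. The averages of $A_{iq}^2$, $|\eta_{it}|^k$ and $|\alpha_{is}|^k$ are $O_p(1)$ by Markov's inequality. Since $|\beta_{is}|\le C$ and $\beta=O_p(1)$, we obtain

$$\frac1T\sum_t\big(\|x_t\|^k+\|\theta_t\|^k\big)\le O_p(1)\Big(1+\frac1{NT}\sum_{i,s,t}|\varepsilon_{ist}|^k\Big).\tag{3}$$

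#### Consistency

By Assumption 2 and (3) with $k=2$,

$$\mathbb V_0(\widehat D)+\mathbb V_0\Big(\frac1T\sum_t\xi_t\Big)\le\frac C{T^2}\sum_t\big(\|x_t\|^2+\|\theta_t\|^2\big)=o_p(1).$$

The conditional Chebyshev inequality gives $\widehat D=D+o_p(1)\to_pD_\infty>0$ and $T^{-1}\sum_t\xi_t\to_p0$. By (2), $\widehat\beta-\beta\to_p0$.

#### Asymptotic distribution

Let $\tau^2=\sum_t\mathbb V_0(\xi_t)=T\,\mathcal V_{NT}/N$. By (2), $W_{NT}=\sum_t\xi_t/\tau$. By Lyapunov's theorem, it remains to show that $L=\sum_t\mathbb E_0|\xi_t/\tau|^r\to_p0$. We use the bound $\mathbb E_0|\xi_t|^r\le C\|\theta_t\|^r$.

Under Assumption 3(a), we have $\tau^{-2}=O_p(1/T)$, and (3) with $k=r$ gives $\sum_t\|\theta_t\|^r=O_p(T)$. Hence $L=O_p(T^{1-r/2})=o_p(1)$.

Under Assumption 3(b), replace $\theta_t$ by its orthogonal projection onto the range of $\mathbb V_0(g_t)$. This leaves $\xi_t$ unchanged almost surely, because the part removed has conditional mean and variance zero. Now $\lambda\|\theta_t\|^2\le\mathbb V_0(\xi_t)=w_t\tau^2$, so

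$$\mathbb E_0|\xi_t/\tau|^r\le Cw_t^{r/2}.\tag{4}$$

The shares sum to one, so $L\le C(\max_tw_t)^{r/2-1}=o_p(1)$.

This proves the conditional limit. The unconditional limit follows by bounded convergence. ∎

## Appendix B Other Proofs

### B.1 Proof of Proposition 1

Take $N=T$ even, $S=2$, $q=1$, $A_{is}=\alpha_{is}=\kappa_{is}=1$ and $\beta_{i1}=\varepsilon_{i1t}=0$. Unless stated otherwise, all prices are independent signs, equal to $\pm1$ with probability $1/2$ each. Write $\bar p=T^{-1}\sum_tp_{1t}$. In each example, Assumption 1 holds for both sectors, $\beta=0$, and $\widehat D=1+\bar p\to_p1$.

**Example 1.** Let $\beta_{i2}=1$ and $\eta_{it}=\varepsilon_{i2t}=0$, so that (E) holds. Set $p_{2t}=Rp_{1t}$, where $R$ is one further independent sign. Each pair $(p_{1t},p_{2t})$ is uniform on $\{\pm1\}^2$, and each price series is i.i.d., so (I) holds. However,

$$\widehat D\,\widehat\beta=\frac1T\sum_tp_{1t}(1+p_{2t})=\bar p+R\to_pR.$$

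**Example 2.** Let $\beta_{i2}=1$, $\eta_{it}=0$ and $\varepsilon_{i2t}=(-1)^t\sqrt T$. For $s=2$, the two expressions in (E) equal $0$ and $1/N$, so (E) holds. However,

$$\widehat D\,\widehat\beta=\frac1T\sum_tp_{1t}(1+p_{2t})+\frac1{\sqrt T}\sum_t(-1)^tp_{1t}\to_d\mathcal N(0,1).$$

**Example 3.** Let $\beta_{i2}=\varepsilon_{i2t}=0$ and $\eta_{it}=\mathbf 1\{t=1\}$. Both (I) and (E) hold. Here $\sum_{i,t}Z_{i1t}u_{it}=Np_{11}$, so $\mathcal V_{NT}=N/T=1$. Thus $W_{NT}=p_{11}$ whenever the estimator is defined. ∎

Example 1 satisfies Assumption 2(ii), Example 2 satisfies Assumption 2(i), and Example 3 satisfies both. Hence neither part of Assumption 2 can be dropped for consistency, and Assumption 3 cannot be dropped for normality. In Example 2 the expression in Assumption 2(ii) equals one, so that condition cannot even be weakened to boundedness.

### B.2 Proof of Proposition 2

The matrix $\mathbb V(g_t)$ is fixed, so the eigenvalue condition and (4) hold. If $\max_tw_t\to0$, Theorem 1 gives the normal limit.

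For the remaining claims, let $\sigma^2=\mathbb V(p_{qt})$, which is positive by Assumption 1(iv). Write

$$\xi_t/\tau=a_tp_{qt}+e_t,$$

where $a_t$ is a constant and $e_t$ is uncorrelated with $p_{qt}$. Only coordinate $0$ of $\theta_t=y_t-\beta x_t$ varies with $t$, and it multiplies $p_{qt}$. The $e_t$ are therefore i.i.d. with mean zero. Since the shares $w_t=a_t^2\sigma^2+\mathbb V(e_t)$ sum to one, $\mathbb V(e_t)\le1/T$.

**Necessity.** Suppose that $W_{NT}\to_d\mathcal N(0,1)$ and $\max_tw_t\not\to0$. Let $t^*$ maximize $w_t$. Along a subsequence, $a_{t^*}\to a\ne0$, so $\xi_{t^*}/\tau\to_d ap_{q1}$. The sum of the other terms is independent of this one and has variance at most one. Along a further subsequence, it converges in distribution to some $U$.

Thus $ap_{q1}+U$ is standard normal, with $U$ independent of $p_{q1}$. Cramér's (1936) theorem states that if a sum of two independent variables is normal, then each is normal or constant. Hence $p_{q1}$ is Gaussian.

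**Gaussian prices.** Suppose that $p_{qt}$ is Gaussian. Let $J=\{t:w_t>T^{-1/2}\}$, so that $|J|\le\sqrt T$. Then $\sum_{t\in J}e_t$ has variance at most $T^{-1/2}$, and

$$W_{NT}=\sum_{t\in J}a_tp_{qt}+\sum_{t\notin J}\xi_t/\tau+o_p(1).$$

The two sums are independent, and their total variance tends to one. The first is Gaussian, so it has the distribution of a sum of $T$ independent centered Gaussians, each of variance at most $1/T$. After this replacement, (4) bounds the sum of all the $r$th absolute moments by

$$CT^{1-r/2}+CT^{-(r-2)/4}\to0.$$

Lyapunov's theorem gives $W_{NT}\to_d\mathcal N(0,1)$. ∎
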